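\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\ufp}{\mathrm{ufp}}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{Cumulative error bounds for sums depend on the base}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To first order, the error in recursive summation is at most the unit roundoff $u$ times the sum of the absolute values of the exact partial sums. We look for the best constant in this bound, for sums of any length, when we round to nearest and the exponent range is unbounded. For non negative summands, the constant $u$ is valid for all lengths and precisions if and only if the base is at least nine. This refutes a bound stated by Mascarenhas for every base. In base two, the least multiple of $u$ which is valid for all lengths and precisions is $10u/7$. For real summands of either sign we give an explicit constant which, for each base, is sharp up to a factor $1+O(u\log(1/u))$, uniformly in the length.
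\end{abstract}

\section{Introduction}

A classical rule for adding numbers accurately is to keep the partial sums small. Suppose that we add $x_0,\dots,x_n$ from left to right, rounding to nearest with unit roundoff $u$. Let $s_k$ be the exact partial sums and $\hat s_k$ the computed ones. The error is at most $u\sum_{k=1}^n|\hat s_k|$, by Equation 4.3 in Higham \cite{Higham}. A bound in terms of the data must use $s_k$ instead of $\hat s_k$, and the $(1+\epsilon)$ argument charges a growth factor for this exchange. For recursive summation, Theorem 2.4 of Hallman and Ipsen \cite{HI} gives
\begin{equation}\label{eqHI}
|\hat s_n-s_n|\le u(1+u)^n\sum_{k=1}^n|s_k|.
\end{equation}

For bounds in terms of $\sum|x_k|$ such growth factors are known to be unnecessary, by the work of Rump \cite{Rump}, Jeannerod and Rump \cite{JR}, Mascarenhas \cite{Masc} and Lange and Rump \cite{LRa,LRb}. Mascarenhas also studied bounds of the form \eqref{eqHI}, which he calls cumulative. His Lemma 8 shows that
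\begin{equation}\label{eqMS}
|\hat s_n-s_n|\le\frac{u}{1-(n-2)u}\sum_{k=1}^n|s_k|
\end{equation}
for $20nu<1$. His Equation (7), which comes from his Lemma 7, states that for every base and $20nu\le1$
\begin{equation}\label{eqMP}
x_0,\dots,x_n\ge0\quad\Rightarrow\quad|\hat s_n-s_n|\le u\sum_{k=1}^n s_k.
\end{equation}

In this article we ask what the cumulative bounds become when there is no restriction on $n$. We use the model in \cite{Masc}, in which the summands are real numbers and the exponent range is unbounded. The answer has three parts.

\begin{itemize}
\item The bound \eqref{eqMP} holds for all lengths and precisions if and only if the base $\beta$ is at least $9$ (Theorem \ref{thNine}). In decimal arithmetic it needs no restriction on $n$. In binary arithmetic it is false even when $20nu\le1$. We give a counterexample with eight floating point numbers and ties broken upward, and a longer one with ties broken to even.

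\item The bound \eqref{eqMP} holds for all bases, lengths and precisions if we replace $u$ by $10u/7$. In base two, no smaller multiple of $u$ works for all lengths and precisions (Theorem \ref{thTen}).

\item For summands of either sign and every $n$,
\begin{equation}\label{eqIntro}
|\hat s_n-s_n|\le\frac{u\gamma}{1+u\gamma/2}\sum_{k=1}^n|s_k|
\qquad\text{with}\qquad\gamma=\Gamma((n-1)u),
\end{equation}
for an explicit piecewise algebraic function $\Gamma$. For a fixed base and real summands, this constant is sharp up to a factor $1+O(u\log(1/u))$, uniformly in $n$ (Theorem \ref{thSigned}).
\end{itemize}

With $t=nu$, the growth factors in Equations \eqref{eqHI} and \eqref{eqMS} are about $e^t$ and $1/(1-t)$. The true factor is $\Gamma(t)=t+\sqrt{1+t^2}$ for $t\le(\beta-1/\beta)/2$. After that it grows like $\beta^{t/(\beta-1)}$, which is $2^t$ in base two. The difference matters in low precision: for $\beta=2$, $u=2^{-11}$ and $n=20481$, the constant in Equation \eqref{eqHI} exceeds $10$, whereas the one in Equation \eqref{eqIntro} is less than $0.53$.

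Equations \eqref{eqHI} and \eqref{eqMS} are the best valid deterministic bounds of this form that we know in the literature. The facts about a single rounding which we use are the ones exploited in \cite{JR,LRa,LRb,Rump}. The idea of treating the summands as real variables and finding the worst case by optimization is taken from \cite{Masc}, and our worst cases for non negative sums combine Examples 1 and 4 of that article. The other tools are standard: a discrete inequality of Hardy type \cite{HLP}, dynamic programming and a Lagrange multiplier.

Section \ref{secDef} contains the definitions. Section \ref{secSharp} states the results and presents examples, and the proofs are in Section \ref{secProofs}.

\section{Definitions}\label{secDef}

This section fixes the model and the notation. Throughout the article $\beta\ge2$, $\mu\ge1$ and $n\ge1$ are integers, and
\[
b:=\beta-1,\qquad u:=\frac1{2\beta^\mu},\qquad N:=b\beta^\mu=\frac{b}{2u},\qquad z_+:=\max\{z,0\}.
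\]
A \emph{power} is a number $\beta^j$ with $j\in\mathbb Z$.

\begin{definition}[Perfect system]
The perfect system $\mathcal P$ consists of $0$ and the numbers $\pm v(1+2iu)$, where $v$ is a power and $i=0,\dots,N-1$. A function $\fl:\mathbb R\to\mathcal P$ rounds to nearest if $|\fl(z)-z|\le|x-z|$ for all $z\in\mathbb R$ and $x\in\mathcal P$.
\end{definition}

\begin{definition}[Unit in the first place \cite{ROO}]
For $z\ne0$, $\ufp(z)$ is the largest power which does not exceed $|z|$, and $\ufp(0):=0$.
\end{definition}

\begin{definition}[Floating point sum]
Given $x_0,\dots,x_n\in\mathbb R$ and functions $\fl_1,\dots,\fl_n$ which round to nearest, we set $\hat s_0:=s_0:=x_0$ and, for $k\ge1$,
\[
s_k:=s_{k-1}+x_k,\qquad w_k:=\hat s_{k-1}+x_k,\qquad\hat s_k:=\fl_k(w_k).
\]
The local errors are $\delta_k:=\hat s_k-w_k$ and the accumulated errors are $e_k:=\hat s_k-s_k$. Thus $e_k=\delta_1+\dots+\delta_k$ and $w_k=s_k+e_{k-1}$.
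\end{definition}

\begin{definition}[Sharp constants]
$C_n$ is the least constant such that $|e_n|\le C_n\sum_{k=1}^n|s_k|$ for all real summands and all functions $\fl_k$ which round to nearest. $P_n$ is the least such constant for non negative summands.
\end{definition}

The next two definitions are used to describe $P_n$ and $C_n$, respectively.

\begin{definition}[Profile]
For a real sequence $m=(m_j)_{j\in\mathbb Z}$ with finite support, let
\[
R_j:=\sum_{l>j}m_l,\qquad G(m):=\sum_j\beta^jm_j,\qquad Q(m):=\sum_j\beta^jm_j\Big(\frac{m_j}2-R_j\Big).
\]
A profile is a non zero sequence of this kind with entries in $\{0,1,\dots,N\}$. Its length is $\sum_jm_j$. When we list the entries of a profile we start at $j=0$.
\end{definition}

\begin{definition}[Growth factor]
For integers $\ell\ge0$ and $\beta^\ell\le\gamma\le\beta^{\ell+1}$, let
\[
\Theta(\gamma):=b\ell+\frac{\gamma}{2\beta^\ell}-\frac{\beta^{\ell+1}-b}{2\gamma}.
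\]
The growth factor $\Gamma:[0,\infty)\to[1,\infty)$ is the inverse of $\Theta$ (see Proposition \ref{prGrowth}). Explicitly, for $\Theta(\beta^\ell)\le t\le\Theta(\beta^{\ell+1})$,
\[
\Gamma(t)=\beta^\ell\Big(t-b\ell+\sqrt{(t-b\ell)^2+\beta-b\beta^{-\ell}}\Big).
\]
\end{definition}

\section{Sharp error bounds}\label{secSharp}

This section has three parts. The first identifies the worst non negative sums, the second derives bounds for $P_n$ from them, and the third is about sums with mixed signs.

\subsection{Staircases}

The sums in our first example round upward several times just above a power, and then jump to a higher power.

\begin{example}[Staircase]\label{exStair}
Let $m$ be a profile of length $n$. Label the steps $k=1,\dots,n$ by the pairs $(j,i)$ with $1\le i\le m_j$, in lexicographic order, and break ties upward. There are non negative summands for which $w_k=\beta^j(1+(2i-1)u)$ at step $(j,i)$, and for them
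\begin{equation}\label{eqStair}
e_n=uG(m)\qquad\text{and}\qquad\sum_{k=1}^ns_k=\Big(1+\frac u2\Big)G(m)+uQ(m).
\end{equation}
\end{example}

\begin{lemma}[Staircases are the worst case]\label{lemExact}
For all $\beta$, $\mu$ and $n$,
\[
P_n=\sup_m\ \frac{u}{1+u/2+uQ(m)/G(m)},
\]
where $m$ ranges over the profiles of length at most $n$.
\end{lemma}

The profile $(2,2,1,1,1)$ gives a counterexample to Equation \eqref{eqMP}.

\begin{example}[Eight numbers]\label{exEight}
Let $\beta=2$, break ties upward and add the floating point numbers
\[
1,\quad u,\quad u,\quad1-2u,\quad2u,\quad2-4u,\quad4,\quad8.
\]
The partial sums are
\[
\begin{array}{c|ccccccc}
k&1&2&3&4&5&6&7\\ \hline
s_k&1+u&1+2u&2&2+2u&4-2u&8-2u&16-2u\\
\hat s_k&1+2u&1+4u&2+4u&2+8u&4+8u&8+16u&16+32u
\end{array}
\]
Therefore $e_7=34u$ and $\sum_{k=1}^7s_k=34-u$, in every precision.
\end{example}

Lemma 7 in \cite{Masc} asserts that $P_n\le\tau_nu$ for $20nu\le1$, where $\tau_nu<u$ is the value given by the profile $(1,\dots,1)$. Its proof fails in the case called $d_k=d_{k-1}$ there. It infers that $r_k>1$, but only $r_k\ge1$ follows, and this excludes the profiles with an entry greater than one. The constant $\tau_n$ is also too small in base ten, where the profile $(2,1,1)$ gives $P_4\ge u/(1+99u/112)>u/(1+8u/9)>\tau_4u$. The proofs of the norm one bound in \cite{Masc} and of Equation \eqref{eqMS} do not use that lemma.

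The failure of Equation \eqref{eqMP} is not caused by the rule for ties:

\begin{example}[Ties to even]\label{exEven}
Let $\beta=2$ and $\mu\ge2$, and break ties to even. Let $m$ be a profile of length $n$ whose support is an interval and whose entries are less than $N$. There are non negative floating point summands with
\[
e_n\ge(1-2u)\,uG(m)\qquad\text{and}\qquad\sum_{k=1}^ns_k\le\Big(1+\frac{9u}2\Big)G(m)+uQ(m).
\]
The profile $(92,92,92)$ has $Q/G=-46/7<-13/2$. Hence Equation \eqref{eqMP} fails for $n=276$ and every $\mu\ge7$. This includes IEEE half, single and double precision with their default rounding.
\end{example}

\subsection{Non negative sums}

By Lemma \ref{lemExact}, the validity of Equation \eqref{eqMP} is governed by the quadratic form $Q$. The next identity shows how this form depends on the base.

\begin{lemma}[Sum of squares]\label{lemSOS}
For every real sequence $m$ with finite support,
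\[
Q(m)=\frac13\sum_{j\in\mathbb Z}\beta^j(m_j-2R_j)^2+\frac{\beta-9}6\sum_{j\in\mathbb Z}\beta^jR_j^2.
\]
\end{lemma}

\begin{theorem}[The critical base is nine]\label{thNine}
If $\beta\ge9$ then, for all $\mu$ and $n$,
\[
\frac u{1+u}\le P_n\le\frac u{1+u/2}.
\]
If $\beta\le8$ then there are $c>0$ and $n_0$, which depend only on $\beta$, such that
\[
P_n\ge u(1+cnu)\qquad\text{whenever}\qquad n_0\le n\le N.
\]
\end{theorem}

For small bases a term of order $nu^2$ is thus unavoidable. However, the ratio $P_n/u$ remains bounded as $n$ grows.

\begin{theorem}[Ten sevenths]\label{thTen}
For all $\beta$, $\mu$ and $n$,
\[
P_n\le\frac{u}{7/10+u/2}<\frac{10}7u.
\]
If $\beta=2$ then $\sup_nP_n/u\to10/7$ as $\mu\to\infty$. This limit is the same if we allow only floating point summands and break ties to even.
\end{theorem}

We do not determine the best factor for $3\le\beta\le8$. The two theorems place it in the interval $(1,10/7]$.

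\subsection{Signed sums}

With mixed signs we can commit an error and then cancel the exact sum. The computed sum then consists mostly of the error $e$, and each further rounding can add $u\,\ufp(e)$ to it while the exact partial sums stay small. The $(1+\epsilon)$ argument allows an increase of $u|e|$ per step, and this is why it overestimates the rate of growth.

\begin{theorem}[Signed cumulative bound]\label{thSigned}
For all $\beta$, $\mu$ and $n$,
\[
(1-\kappa\mu u)\,B_n\le C_n\le B_n
\qquad\text{for}\qquad
B_n:=\Big(\frac1{u\,\Gamma((n-1)u)}+\frac12\Big)^{-1},
\]
where $\kappa$ depends only on $\beta$. Moreover, $\sum_{k=1}^n|\delta_k|\le B_n\sum_{k=1}^n|s_k|$.
\end{theorem}

For instance, in base two $\Gamma(t)=2^t\sqrt{2-2^{-t}}$ when $t$ is an integer. The lower bound in Theorem \ref{thSigned} is proved with real summands. Without the term $1/2$, the upper bound does not depend on the order of the additions:

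\begin{corollary}[Any order]\label{corOrder}
Suppose that we add $n+1$ real numbers in any order, rounding each of the $n$ additions to nearest in $\mathcal P$. If $s_k$ is the exact value of the subsum formed by the $k$th addition then the final error is at most $u\,\Gamma((n-1)u)\sum_{k=1}^n|s_k|$ in absolute value.
\end{corollary}

\begin{corollary}[Subnormal numbers]\label{corIEEE}
The upper bounds in Theorems \ref{thNine}, \ref{thTen} and \ref{thSigned} and in Corollary \ref{corOrder} hold in arithmetics with subnormal numbers, provided that the summands are floating point numbers and there is no overflow.
\end{corollary}

\section{Proofs}\label{secProofs}

Sections \ref{secMoreDef} and \ref{secMoreLem} describe the continuous problem behind Theorem \ref{thSigned}, and Section \ref{secProp} collects elementary facts. We then prove the lemmas, theorems and corollaries, and verify the examples.

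\subsection{More definitions}\label{secMoreDef}

\begin{definition}[Price, cost and time]
For $\lambda>0$ and $y,E\ge0$, let
\[
g_\lambda(y):=\inf_v\Big\{\Big(1-\frac yv\Big)_++\frac\lambda v\Big\}
\qquad\text{and}\qquad
K(E,\lambda):=\int_0^Eg_\lambda(y)\,dy,
\]
where $v$ ranges over the powers. For $E\ge\lambda$, let
\[
A(E,\lambda):=\lambda+\int_\lambda^E\Big(1-\frac{y}{\ufp(y+b\lambda)}\Big)_+dy
\qquad\text{and}\qquad
T(E,\lambda):=\int_{\beta\lambda}^{E+b\lambda}\frac{dy}{\ufp(y)}.
\]
\end{definition}

Informally, $y$ is the current error. To increase it by $dy$ with roundings just above the power $v$, we must add about $(1-y/v)_+\,dy$ to the cost $u\sum|s_k|$ and $dy/v$ to the time $nu$. The multiplier $\lambda$ is the price of time.

\subsection{More lemmas}\label{secMoreLem}

\begin{lemma}[The continuous problem]\label{lemCont}
\
\begin{itemize}
\item[(i)] Let $\ell\ge0$ be an integer, $1\le\lambda\le\beta$, $M:=\beta^{\ell+1}$ and $\gamma:=M/\lambda$. There is $E^*\in[M,\beta M-b\lambda]$ such that $T(E^*,\lambda)=\Theta(\gamma)$ and $A(E^*,\lambda)=E^*/\gamma$.
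\item[(ii)] For all $E>0$ and $t\ge0$ there is $\lambda>0$ such that $K(E,\lambda)-\lambda t\ge E/\Gamma(t)$.
\end{itemize}
\end{lemma}

\subsection{Propositions}\label{secProp}

\begin{proposition}[One rounding]\label{prOne}
If $v_k:=\ufp(w_k)$ then $|\delta_k|\le uv_k$ and $|\delta_k|\le|w_k|-v_k$. If $k\ge2$ then $|\delta_k|\le|x_k|$.
\end{proposition}

Indeed, the elements of $\mathcal P$ between $v_k$ and $\beta v_k$ are $2uv_k$ apart, $\pm v_k\in\mathcal P$, and $\hat s_{k-1}\in\mathcal P$ for $k\ge2$.

\begin{proposition}[Free arguments]\label{prFree}
For given rounding functions, every sequence $w_1,\dots,w_n$ arises from some real summands. The constants $P_n$ and $C_n$ are non decreasing in $n$.
\end{proposition}

For the first statement take $x_0:=0$ and $x_k:=w_k-\hat s_{k-1}$. For the second, put zeros in front of the summands.

The lower bounds in Lemma \ref{lemExact} and Theorems \ref{thNine} and \ref{thSigned} come from ties broken upward. If we add a small $\varepsilon>0$ to each $w_k$ which is a tie then we obtain the same $\hat s_k$ under any rule, and $s_k$ and $e_k$ change by at most $k\varepsilon$. Therefore these lower bounds hold for each fixed way of breaking ties.

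\begin{proposition}[Growth]\label{prGrowth}
$\Theta$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$, and $\Gamma(t+t')\le e^{t'}\Gamma(t)$ for $t,t'\ge0$.
\end{proposition}

In fact, the pieces which meet at $\beta^\ell$ both give $\Theta(\beta^\ell)=b\ell-b(1-\beta^{-\ell})/2$. On each piece, the inequality of the arithmetic and geometric means yields
\[
\frac{d\,\Theta}{d\log\gamma}=\frac{\gamma}{2\beta^\ell}+\frac{\beta^{\ell+1}-b}{2\gamma}\ge\sqrt{\beta-b\beta^{-\ell}}\ge1.
\]

\subsection{Lemmas}

\pf{Proof of Lemma \ref{lemExact}}
Example \ref{exStair} and Proposition \ref{prFree} show that $P_n$ is at least the supremum. For the converse, consider any non negative summands.

Proposition \ref{prOne} gives $|\delta_k|\le u(w_k-|\delta_k|)$. Hence $\hat s_k\ge w_k/(1+u)$, that is, $e_k\ge(e_{k-1}-us_k)/(1+u)$. By induction we recover the lower bound in \cite{Masc}:
\[
e_n\ge-\frac u{1+u}\sum_{k=1}^ns_k.
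\]
The profile $(1)$ gives the value $u/(1+u)$, and this settles the case $e_n\le0$.

Suppose that $e_n>0$, and say that step $k$ is upward if $\delta_k>0$. For $k\ge2$ we have $w_k\ge\hat s_{k-1}\in\mathcal P$. Thus $\hat s_k\ge\hat s_{k-1}$, with strict inequality if the step is upward. It follows that the results of the upward steps form a strictly increasing sequence of positive elements of $\mathcal P$. Let $m_j$ be the number of these results in $(\beta^j,\beta^{j+1}]$. This interval contains $N$ elements of $\mathcal P$, and so $m$ is a profile of length at most $n$.

If $\hat s_k$ is the $i$th such result in $(\beta^j,\beta^{j+1}]$ then $\hat s_k\ge\beta^j(1+2iu)$. Also $\delta_k\le u\beta^j$, because $0\le w_k<\beta^{j+1}$. The steps which are not upward do not increase the error, and we obtain
\[
e_k\le u\sum_{l<j}\beta^lm_l+iu\beta^j
\qquad\text{and}\qquad
s_k=\hat s_k-e_k\ge\beta^j(1+iu)-u\sum_{l<j}\beta^lm_l.
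\]
The last expression is the partial sum of the staircase at step $(j,i)$, by Equation \eqref{eqStairS} below. The remaining $s_k$ are non negative. Therefore $e_n$ is at most, and $\sum s_k$ is at least, the corresponding value in Equation \eqref{eqStair}.
\qed

\pf{Proof of Lemma \ref{lemSOS}}
Since $R_{j-1}=R_j+m_j$, expanding the squares shows that
\[
m_j\Big(\frac{m_j}2-R_j\Big)=\frac13(m_j-2R_j)^2+\frac16R_{j-1}^2-\frac32R_j^2.
\]
Multiply by $\beta^j$, sum over $j\in\mathbb Z$ and use $\sum\beta^jR_{j-1}^2=\beta\sum\beta^jR_j^2$. The series converge because $R_j$ is bounded and vanishes for large $j$.
\qed

\pf{Proof of Lemma \ref{lemCont}}
We first evaluate $g_\lambda$. If $y\le\lambda$ then every term in the infimum is at least $1$, and these terms tend to $1$ as $v\to\infty$. Thus $g_\lambda(y)=1$.

Suppose that $y\ge\lambda$, and let $p:=\ufp(y)$. The smallest term with $v\le p$ is $\lambda/p$, and the smallest term with $v\ge\beta p$ is $1-(y-\lambda)/(\beta p)$. The second is at most the first exactly when $y+b\lambda\ge\beta p$. Since $p\le y+b\lambda\le\beta y<\beta^2p$, the infimum is attained at $v=\ufp(y+b\lambda)$. Therefore
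\begin{equation}\label{eqKAT}
K(E,\lambda)=A(E,\lambda)+\lambda T(E,\lambda)\qquad\text{for }E\ge\lambda.
\end{equation}

For all $y,\lambda>0$ we have found that $g_\lambda(y)=\min\{1,\ \lambda/p,\ 1-(y-\lambda)/(\beta p)\}$ with $p=\ufp(y)$. This is a continuous function of $(y,\lambda)$, because both of its one sided limits at a power $y$ equal $\min\{1,\lambda/y\}$. It is piecewise linear in $\lambda$, with slope $1/\ufp(y+b\lambda)$ for $\lambda<y$ and slope $0$ for $\lambda>y$. Hence $K$ is continuously differentiable, and for $E\ge\lambda$
\begin{equation}\label{eqDK}
\partial_EK=g_\lambda(E)\qquad\text{and}\qquad\partial_\lambda K=T(E,\lambda).
\end{equation}

To prove (i), let $M\le E\le\beta M-b\lambda$. The integral of $1/\ufp$ between consecutive powers is $b$. Since $\beta\lambda\in[\beta,\beta^2]$ and $E+b\lambda\in[M,\beta M]$, we get
\[
T(E,\lambda)=b\ell+\frac{E+b\lambda}M-\lambda.
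\]
The integrand in $A$ vanishes outside $[\lambda,\beta)$ and the intervals $[\beta^j-b\lambda,\beta^j)$ with $2\le j\le\ell+1$. Thus
\[
A(E,\lambda)=\lambda+\frac{(\beta-\lambda)^2}{2\beta}+\sum_{j=2}^{\ell+1}\frac{b^2\lambda^2}{2\beta^j}
=\frac\beta2+\frac{\lambda^2}2\Big(1-\frac bM\Big).
\]
Moreover, $\Theta(\gamma)=b\ell+\beta/(2\lambda)-\lambda(1-b/M)/2$. These formulas and Equation \eqref{eqKAT} give
\begin{equation}\label{eqFlat}
K(E,\lambda)=\frac E\gamma+\lambda\Theta(\gamma)\qquad\text{for }M\le E\le\beta M-b\lambda.
\end{equation}
Define $E^*$ by
\[
\frac{E^*}M=\frac\lambda2\Big(1-\frac bM\Big)+\frac\beta{2\lambda}.
\]
We have $E^*\ge M$ because $1-b/M\ge1/\beta$, and
\[
\frac{E^*+b\lambda}M=\frac\lambda2+\frac\beta{2\lambda}+\frac{b\lambda}{2M}\le\frac{\beta+1}2+\frac b2=\beta.
\]
The formulas for $T$ and $A$ therefore apply to $E^*$, and they yield (i).

To prove (ii), write $\gamma:=\Gamma(t)=M/\lambda_0$ with $M=\beta^{\ell+1}$, $\ell\ge0$ and $1\le\lambda_0\le\beta$. Since $K(\beta E,\beta\lambda)=\beta K(E,\lambda)$, we may assume that $M\le E\le\beta M$. If $E\le E_0:=\beta M-b\lambda_0$ then $\lambda=\lambda_0$ works, by Equation \eqref{eqFlat}. For the remaining $E$ it suffices to show that
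\[
H(x):=K(E_0+x,\lambda_0+x)-(\lambda_0+x)t-\frac{E_0+x}\gamma
\]
is non negative for $0\le x\le b\lambda_0$. Equation \eqref{eqFlat} gives
\[
H(0)=0\qquad\text{and}\qquad H(b\lambda_0)=\beta\Big(K(M,\lambda_0)-\lambda_0t-\frac M\gamma\Big)=0.
\]
For $0<x<b\lambda_0$, the numbers $E=E_0+x$ and $\lambda=\lambda_0+x$ satisfy
\[
E-\lambda=\beta(M-\lambda_0)\ge0,\qquad M\le E<\beta M,\qquad E+b\lambda=\beta M+\beta x.
\]
Hence $g_\lambda(E)=1-(E-\lambda)/(\beta M)=1/\gamma$, and Equation \eqref{eqDK} leads to
\[
H'(x)=\int_{\beta\lambda_0+\beta x}^{\beta M+\beta x}\frac{dy}{\ufp(y)}-t.
\]
The integrand is non increasing and the interval has fixed length, so that $H'$ is non increasing. Thus $H$ is concave, and $H\ge0$.
\qed

\subsection{Theorems}

\pf{Proof of Theorem \ref{thNine}}
If $\beta\ge9$ then $Q\ge0$ by Lemma \ref{lemSOS}, and Lemma \ref{lemExact} gives the upper bound. The lower bound comes from the profile $(1)$.

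Suppose that $\beta\le8$, so that $\rho:=\sqrt\beta<3$. Take $m_j:=\rho^{-j}$ for $0\le j\le J$ and $m_j:=0$ otherwise. For $0\le j\le J$ we have $R_j=(\rho^{-j}-\rho^{-J})/(\rho-1)$, and
\[
Q(m)=(J+1)\Big(\frac12-\frac1{\rho-1}\Big)+\frac1{\rho-1}\sum_{j=0}^J\rho^{j-J}
\le(J+1)\frac{\rho-3}{2(\rho-1)}+\frac\rho{(\rho-1)^2}.
\]
This is negative for large $J$. Approximating the entries by rationals and clearing denominators, we obtain a sequence $m^*$ of non negative integers with $q:=-Q(m^*)/G(m^*)>0$. It depends only on $\beta$.

Let $L:=\sum_jm^*_j$. For $L\le n\le N$, the sequence $m:=\lfloor n/L\rfloor m^*$ is a profile of length at most $n$, and
\[
\frac12+\frac{Q(m)}{G(m)}=\frac12-q\lfloor n/L\rfloor.
\]
For $c:=q/(2L)$, the right hand side is at most $-cn$ as soon as $n\ge n_0:=2L+L/q$. Lemma \ref{lemExact} then gives $P_n\ge u/(1-cnu)\ge u(1+cnu)$.
\qed

\pf{Proof of Theorem \ref{thTen}}
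Given a profile $m$, define
\[
t_j:=um_j\in[0,b/2]\qquad\text{and}\qquad z_j:=\beta^{-j}\sum_{l<j}\beta^lt_l\in[0,1/2].
\]
We have $uQ(m)/G(m)=Q(t)/G(t)$ and, exchanging the order of summation,
\begin{equation}\label{eqQz}
Q(t)=\sum_j\beta^jt_j\Big(\frac{t_j}2-z_j\Big).
\end{equation}
Let $a_j:=z_j-3/10\le1/5$, so that $a_{j+1}=(a_j+t_j-3b/10)/\beta$. By Lemma \ref{lemExact}, the upper bound follows from
\begin{equation}\label{eqGoal}
Q(t)+\frac3{10}G(t)=\sum_j\beta^j\Big(\frac{t_j^2}2-a_jt_j\Big)\ge0.
\end{equation}
We will exhibit a non decreasing function $W$, which vanishes on $(-\infty,0]$, such that
\begin{equation}\label{eqBell}
\frac{\tau^2}2-a\tau+W(a)\ge\beta W(a')
\qquad\text{for}\qquad a':=\frac{a+\tau-3b/10}\beta,
\end{equation}
whenever $a\le1/5$ and $0\le\tau\le b/2$. If the support of $t$ is contained in $[I,J]$ then $a_I=-3/10$, and Equation \eqref{eqBell} shows that the sum in Equation \eqref{eqGoal} is at least $\beta^{J+1}W(a_{J+1})-\beta^IW(a_I)\ge0$.

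Replacing a negative $a$ by $0$ does not increase the left hand side of Equation \eqref{eqBell} and does not decrease its right hand side. We may then assume that $0\le a\le1/5$, and we write $d:=\tau-a$.

For $\beta\ge3$ we take $W(a):=a_+^2/2$. The left hand side is $d^2/2$, and $\beta a'=d+2a-3b/10\le d$. Hence the right hand side is at most $d^2/(2\beta)$.

For $\beta=2$ we take
\[
W(a):=\frac12a_+^2+2\Big(a-\frac3{20}\Big)_+^2
\]
and write $q:=(a-3/20)_+$. The left hand side is
\[
\frac{d^2}2+2q^2=\frac{(d+2q)^2}4+\frac{(d-2q)^2}4.
\]
Since $2a'=d+2(a-3/20)\le d+2q$, the right hand side is at most
\[
\frac{(d+2q)^2}4+\Big(d+2q-\frac3{10}\Big)_+^2.
\]
It is enough to check that $d+2q-3/10\le(d-2q)/2$, that is, $d+6q\le3/5$. If $q=0$ then $d+6q\le\tau\le1/2$. Otherwise $d+6q=\tau+5a-9/10\le3/5$. This proves Equation \eqref{eqBell} and the upper bound.

Finally, let $\beta=2$ and $\mu\ge3$, and take the profile whose non zero entries are
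\[
m_j:=N-1\ \text{ for }-\mu\le j<0,\qquad m_0:=\lfloor3N/5\rfloor,\qquad m_1:=\lfloor N/5\rfloor.
\]
As $\mu\to\infty$, the pair $(t_j,z_j)$ tends to $(1/2,1/2)$ for $j<0$, to $(3/10,1/2)$ for $j=0$ and to $(1/10,2/5)$ for $j=1$. By Equation \eqref{eqQz} and dominated convergence,
\[
G(t)\to\frac12+\frac3{10}+\frac2{10}=1
\qquad\text{and}\qquad
Q(t)\to-\frac18-\frac{21}{200}-\frac7{100}=-\frac3{10}.
\]
For the floating point summands in Example \ref{exEven} we conclude that
\[
\frac{e_n}{u\sum s_k}\ge\frac{1-2u}{1+9u/2+Q(t)/G(t)}\to\frac{10}7,
\]
and this proves both statements about the limit.
\qed

\pf{Proof of Theorem \ref{thSigned}, upper bound}
Write
\[
d_k:=|\delta_k|,\qquad E_k:=\sum_{i=1}^kd_i,\qquad v_k:=\ufp(w_k),\qquad h_k:=v_k-E_{k-1},
\]
and assume that $E_n>0$, since otherwise there is nothing to prove. Since $|w_k-s_k|\le E_{k-1}$, Proposition \ref{prOne} gives
\begin{equation}\label{eqSk}
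|s_k|\ge h_k+d_k.
\end{equation}
Define
\[
c_1:=\frac{d_1}u\qquad\text{and}\qquad c_k:=\frac1u\int_{E_{k-1}}^{E_k}\Big(1-\frac y{v_k}\Big)_+dy\quad\text{for }k\ge2,
\]
with $c_k:=0$ when $d_k=0$. On $[0,E_1]$ we bound $g_\lambda$ by $1$. On $[E_{k-1},E_k]$, for $k\ge2$ with $d_k>0$, we bound it by its term with $v=v_k$. As $d_k\le uv_k$, we obtain
\[
K(E_n,\lambda)\le u\sum_{k=1}^nc_k+\lambda(n-1)u
\]
for every $\lambda>0$, and Lemma \ref{lemCont}(ii) yields
\begin{equation}\label{eqCk}
\sum_{k=1}^nc_k\ge\frac{E_n}{u\,\Gamma((n-1)u)}.
\end{equation}

It remains to gain the term $E_n/2$. Let $r_k:=\min\{|s_k|,d_{k+1}\}$ if $1\le k<n$ and $h_{k+1}<0$, and $r_k:=0$ for the other $k\in\{0,\dots,n\}$. We claim that
\begin{equation}\label{eqShare}
|s_k|\ge c_k+\frac{d_k+r_k-r_{k-1}}2\qquad\text{for }k=1,\dots,n.
\end{equation}
There are three cases.
\begin{itemize}
\item If $h_k<0$ then $k\ge2$ and $c_k=0$. Proposition \ref{prOne} gives $d_k\le|x_k|\le|s_k|+|s_{k-1}|$, and so $|s_k|\ge d_k-r_{k-1}$. We average this inequality with $|s_k|\ge r_k$.

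\item If $0\le h_k\le uv_k$ then $c_k\le h_k/2$. This is clear if $v_k=0$. If $v_k>0$ then $k\ge2$, because $h_1=v_1$, and $c_k\le h_k^2/(2uv_k)$. Equation \eqref{eqSk} now gives $c_k+d_k/2\le|s_k|/2$, and we also have $r_k/2\le|s_k|/2$.

\item If $h_k>uv_k$ then $v_k>0$, and we write $d_k=\theta uv_k$ with $0\le\theta\le1$. We have $c_k\le\theta h_k$, with equality for $k=1$. By Equation \eqref{eqSk},
\[
|s_k|-c_k\ge(1-\theta)h_k+\theta uv_k\ge uv_k.
\]
Since $d_k\le uv_k$, it suffices to show that $r_k\le uv_k$. If $r_k>0$ then $v_{k+1}<E_k=v_k-h_k+d_k<v_k$, and $r_k\le d_{k+1}\le uv_k$.
\end{itemize}
Summing Equation \eqref{eqShare} over $k$ and using Equation \eqref{eqCk}, we obtain $\sum|s_k|\ge E_n/B_n$. This completes the proof, because $|e_n|\le E_n$.
\qed

\pf{Proof of Theorem \ref{thSigned}, lower bound}
The constants implicit in $O(\cdot)$ depend only on $\beta$. By enlarging $\kappa$ we may assume that $\mu$ is large.

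Say that $\gamma$ is admissible if $\gamma=M/\lambda$, where $M=\beta^{\ell+1}$ with $0\le\ell\le2\mu$ and $\lambda\in[1,\beta]$ is an integer multiple of $\beta u$. Both $1$ and $\beta$ are such multiples. Hence the admissible numbers go from $1$ to $\beta^{2\mu+1}$, and the ratio of consecutive ones is at most $1+\beta u$. Let $L:=b(\mu+2)$. We first show that, for admissible $\gamma$,
\begin{equation}\label{eqLow}
n\ge L+\frac{\Theta(\gamma)}u\quad\Rightarrow\quad C_n\ge(1-O(\mu u))\Big(\frac1{u\gamma}+\frac12\Big)^{-1}.
\end{equation}
We use Proposition \ref{prFree} and break ties upward. Each argument $w$ will be a midpoint $v(1+(2i-1)u)$, where $v$ is a power and $1\le i\le N$. If the current error is $e$ then such a step has exact partial sum $w-e$, and it increases the error by $uv$.

\emph{First phase.} The integer $\lambda/(\beta u)$ is at most $\beta^{\mu+1}$. Its expansion in base $\beta$ expresses $\lambda/u$ as a sum of at most $L$ powers $v\ge\beta$. For each of them we take one step with $w=v(1+u)$. The error ends at $\lambda$. Throughout this phase $0\le e\le\lambda\le v$, and so its contribution to $\sum|s_k|$ is at most $(1+u)\lambda/u=\lambda/u+O(1)$.

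\emph{Second phase.} We take $\lfloor\Theta(\gamma)/u\rfloor$ more steps. In each of them $v:=\ufp(e+b\lambda)$, and $w$ is a midpoint in $[v,\beta v]$ which is nearest to $e$.

The number $e+b\lambda$ starts at $\beta\lambda\in[\beta,\beta^2]$, which is a multiple of $\beta u$, and it increases by $u$ times its own $\ufp$ at each step. Since $1/u$ is an integer, it never jumps over a power. Therefore $\ufp(y+b\lambda)=v$ for $e\le y<e+uv$, and each step increases $T(e,\lambda)$ by exactly $u$. For $E^*$ in Lemma \ref{lemCont}(i), it follows that all steps have $\beta\le v\le M$, and that the final error $E$ satisfies
\begin{equation}\label{eqFinal}
(1-u)E^*\le E^*-uM\le E\le E^*.
\end{equation}

We now fix $v$ and bound the partial sums of the steps which use it. If $e<v$ then $w=v(1+u)$ and
\[
|w-e|=v-e+uv\le\frac1u\int_e^{e+uv}\Big(1-\frac yv\Big)_+dy+\frac32uv.
\]
These values of $e$ lie in $[v-b\lambda,v)$ and are $uv$ apart. Hence the terms $3uv/2$ add up to at most $3(b\lambda+uv)/2$.

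If $e\ge v$ then $e\in[v,\beta v)$, and $|w-e|$ is the distance from $e$ to the progression $v+uv(2\mathbb Z+1)$. This distance is at most $uv$, and the distances from $e$ and from $e+uv$ add up to $uv$. Grouping consecutive steps in pairs, we see that these steps contribute at most half of the error which they create, plus $uv/2$.

There are $O(\mu)$ powers $v$, and their sum is at most $2M$. Adding both phases and using Lemma \ref{lemCont}(i), we obtain
\[
\sum_k|s_k|\le\frac{A(E^*,\lambda)}u+\frac{E^*}2+O(\mu+uM)
\le(1+O(\mu u))\,E^*\Big(\frac1{u\gamma}+\frac12\Big),
\]
where the last inequality uses $E^*\ge M$ and $E^*/\gamma\ge\lambda\ge1$. Together with Equation \eqref{eqFinal} and the monotonicity of $C_n$, this proves Equation \eqref{eqLow}.

Now let $n$ be arbitrary and $\gamma_n:=\Gamma((n-1)u)$. If $n<L$ then $\gamma_n=1+O(\mu u)$ by Proposition \ref{prGrowth}, and the bound $C_n\ge P_1=u/(1+u)$ suffices. Otherwise, let $\gamma$ be the largest admissible number which does not exceed $\Gamma((n-L)u)$, so that Equation \eqref{eqLow} applies. If $\gamma<\beta^{2\mu+1}$ then Proposition \ref{prGrowth} gives
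\[
\gamma\ge\frac{e^{-Lu}\gamma_n}{1+\beta u}=(1-O(\mu u))\gamma_n.
\]
If $\gamma=\beta^{2\mu+1}$ then $1/(u\gamma)=O(u)$ and $C_n\ge2(1-O(\mu u))$, while $B_n<2$. In both cases $C_n\ge(1-O(\mu u))B_n$.
\qed

\subsection{Corollaries}

\pf{Proof of Corollary \ref{corOrder}}
Number the additions in the order in which they are executed, and let $w_k$ be the number rounded by the $k$th one. The difference $w_k-s_k$ is a sum of distinct earlier local errors. In the notation of the proof of the upper bound in Theorem \ref{thSigned}, this gives $|w_k-s_k|\le E_{k-1}$, and Equations \eqref{eqSk} and \eqref{eqCk} follow as before. Since $d_k\le uv_k$, we have $c_k\le(h_k)_+\le|s_k|$. Equation \eqref{eqCk} then gives the desired bound for $E_n$, which bounds the final error.
\qed

\pf{Proof of Corollary \ref{corIEEE}}
In these arithmetics, a sum of two floating point numbers which falls below the normal range is exact (Lemma 3 in \cite{Masc}), and subnormal numbers belong to $\mathcal P$. Hence every addition returns an element of $\mathcal P$ which is nearest to its exact result, and the bounds for $\mathcal P$ apply.
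\qed

\subsection{Examples}

Example \ref{exEight} is verified by its table. We now verify the other two.

\pf{Verification of Example \ref{exStair}}
Take the summands in Proposition \ref{prFree}. At step $(j,i)$ the number $w_k$ is a midpoint. Thus $\hat s_k=\beta^j(1+2iu)\le\beta^{j+1}$ and $\delta_k=u\beta^j$. The next argument exceeds $\hat s_k$, and so the summands are non negative. Moreover,
\begin{equation}\label{eqStairS}
s_k=\hat s_k-e_k=\beta^j(1+iu)-u\sum_{l<j}\beta^lm_l.
\end{equation}
Summing over all pairs $(j,i)$, we obtain $e_n=uG(m)$ and
\[
\sum_{k=1}^ns_k=G(m)+u\sum_j\beta^j\frac{m_j(m_j+1)}2-u\sum_l\beta^lm_lR_l,
\]
which is Equation \eqref{eqStair}.
\qed

\pf{Verification of Example \ref{exEven}}
Label the steps as in Example \ref{exStair} and write $v:=2^j$. At step $(j,1)$ we use the argument $w_k=v(1+3u)$. This is a tie, and its even neighbor is $v(1+4u)$. At the steps $(j,i)$ with $i\ge2$ we add the floating point number $uv(1+2u)$. The result of step $(j,i)$ is then $v(1+2(i+1)u)\le2v$, and its local error is at least $(1-2u)uv$.

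For the first step we take $x_0:=v$ and $x_1:=3uv$. The summand which leads from step $(j,m_j)$ to step $(j+1,1)$ is
\[
2v(1+3u)-v(1+2(m_j+1)u)=2uv\,(N+2-m_j).
\]
It is a positive floating point number, because $0<N+2-m_j\le2N=2^{\mu+1}$.

Let $e_k'$ and $s_k'$ be the errors and partial sums in Example \ref{exStair}. At step $(j,i)$ we have $e_k\ge(1-2u)e'_k$ and $e'_k\le uN\sum_{l\le j}2^l=v$. The computed sum exceeds the one in that example by $2uv$. Hence
\[
s_k\le s'_k+2uv+2ue'_k\le s'_k+4uv.
\]
Summing over $k$ and using Equation \eqref{eqStair}, we obtain the two inequalities in the example. Finally, the profile $(a,a,a)$ has $G=7a$ and $Q=-a^2/2$.
\qed

\end{document}
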